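# What Iterative Concave Rank Approximation Minimizes: Factorization Formulas for Bounded Spectral Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Iterative Concave Rank Approximation (ICRA) algorithm places an unknown matrix $X$ in a positive semidefinite block matrix and applies a bounded concave penalty $f(\cdot/\delta)$ to the two diagonal blocks. We ask which penalty this induces on $X$. For both functions proposed with ICRA, the answer is the capped penalty $\sum_i\min\{2f(\sigma_i(X)/\delta),1\}$. This follows from a general theorem. If each factor of a matrix product carries a spectral penalty $f_l$ with $xf_l'(x)$ unimodal, then the least total cost of a factorization can be computed one singular value at a time. This class of penalties is maximal among smooth ones. It contains the Schatten and logarithmic penalties, for which such formulas were known, as well as the usual bounded penalties. We then characterize the local minimizers of the ICRA program. On every instance with nonzero data there are none once $\delta$ is below an explicit threshold, so the published convergence theorem fails. On a family of completion problems, the auxiliary blocks grow like a tower of exponentials while $X$ converges to a nonstationary point. Penalizing the whole block matrix restores both the intended penalty and stationarity.

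**Index Terms**—Affine rank minimization, matrix factorization, reweighted nuclear norm, semidefinite embedding, singular value inequalities.

## I. Introduction

Many problems in signal processing, control, and learning call for a matrix of low rank that agrees with a few linear measurements [1]. Their common form is

$$\min_X\ \operatorname{rank}(X)\quad\text{subject to}\quad X\in\mathcal C,\tag{1}$$

where $\mathcal C=\{X\in\mathbb R^{n_1\times n_2}:\mathcal A(X)=b\}$ is nonempty and $\mathcal A$ is linear. Nuclear norm minimization (NNM) replaces the rank by the sum of the singular values. A closer approximation of (1) is

$$\min_{X\in\mathcal C}\ F_\delta(X),\qquad F_\delta(X)=\sum_i f(\sigma_i(X)/\delta),\tag{2}$$

with $f$ concave and $\delta>0$ small.

The cost in (2) is neither smooth nor concave in $X$. For a logarithmic $f$, Fazel, Hindi, and Boyd [2] removed both difficulties by passing to the embedded program

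$$\min_{X,Y,Z}\ F_\delta(Y)+F_\delta(Z)\quad\text{subject to}\quad X\in\mathcal C,\quad W=\begin{pmatrix}Y&X\\X^T&Z\end{pmatrix}\succeq0.\tag{3}$$

Let $\mathcal F$ be its feasible set. Linearizing the cost gives the iteration

$$W_{k+1}\in\operatorname*{argmin}_{W\in\mathcal F}\ \langle\nabla F_\delta(Y_k),Y\rangle+\langle\nabla F_\delta(Z_k),Z\rangle,\tag{4}$$

which is a reweighted NNM [3]. The ICRA algorithm of Malek-Mohammadi, Babaie-Zadeh, and Skoglund [4] runs (4) for a decreasing sequence of values of $\delta$. It uses bounded functions such as

$$f_E(x)=1-e^{-x},\qquad f_R(x)=\frac{x}{1+x},$$

and performs very well in their simulations with $f_E$.

The recovery guarantees in [4] concern (2), whereas the algorithm works on (3). The penalty that (3) places on $X$ is

$$G_\delta(X)=\inf\left\{F_\delta(Y)+F_\delta(Z):\begin{pmatrix}Y&X\\X^T&Z\end{pmatrix}\succeq0\right\}.\tag{5}$$

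The *balanced* choice $Y=(XX^T)^{1/2}$, $Z=(X^TX)^{1/2}$ gives $G_\delta\le2F_\delta$. It does not seem to have been asked what $G_\delta$ is for a bounded $f$.

Computing (5) amounts to minimizing a sum of spectral penalties over all factorizations of $X$. Such minima are known for the nuclear norm [1], for Schatten quasi-norms with any number of factors and unequal exponents [5], [6], and for logarithmic penalties (see [7]). In these cases the resulting penalty is convex in $\log\sigma_i$, and the formula follows from Horn's product inequality. No nonzero bounded penalty has this property. Formulas that do cover bounded concave penalties, such as that of [8], apply the function jointly to paired columns of the two factors, so they do not evaluate (5).

In this paper, we prove a factorization formula that needs no such convexity, and we show that its hypothesis cannot be weakened. For $f_E$ and $f_R$, it gives

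$$G_\delta(X)=\sum_i\min\{2f(\sigma_i(X)/\delta),\,1\}.\tag{6}$$

Thus (3) is indifferent to the size of any singular value above $\delta\ln2$ for $f_E$, or above $\delta$ for $f_R$.

We also study the consequences for (4). Theorem 3 of [4] asserts that (4) converges to a local minimizer of (3). We show that, whenever $b\neq0$ and $\delta$ is small, there is no local minimizer. The failure is not confined to the auxiliary variables, because $X_k$ can converge to a nonstationary point. Krämer [9] found a related failure of reweighted least squares when its smoothing parameter decays too quickly. Here it occurs with $\delta$ fixed.

Section II states the factorization theorem and determines $G_\delta$. Section III analyzes (3) and (4) and gives a repair. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

*Notations:* Matrices are real, and $n=\min(n_1,n_2)$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in descending order, and singular values are padded with zeros. We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, $x_+=\max(x,0)$, and $|I|$ for the length of an interval. A *penalty* is a continuous nondecreasing $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. We put $F=F_1$ and $G=G_1$. For $Y\succeq0$, $\nabla F_\delta(Y)=\delta^{-1}f'(Y/\delta)$.

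## II. The Induced Penalty

### A. The main idea

For $1\times1$ matrices and $\delta=1$, (5) reduces to

$$g(x)=\inf\{f(y)+f(z):y,z\ge0,\ yz=x^2\}.\tag{7}$$

The balanced choice costs $2f(x)$. If $f\le1$, sending $y\to\infty$ and $z\to0$ costs at most $1$ in the limit. A large singular value is therefore cheaper when one block pays for all of it.

For matrices, the two factors may also be rotated against each other, which mixes the singular values. Such mixing can lower the cost further, even for an analytic concave $f$ (Example 2). The following condition rules this out.

**Definition 1.** A penalty $f$ is *log-sigmoidal* if

$$f(e^t)=\int_{-\infty}^t q(s)\,ds$$

for some $q:\mathbb R\to[0,\infty)$ such that $\{q>\mu\}$ is an interval, possibly empty, for every $\mu>0$.

For a smooth $f$, this says that $xf'(x)$ is unimodal, with monotone functions included. Examples are $x^p$ for $p>0$, $\log(1+x)$, $f_E$, $f_R$, $\arctan x$, $\min(x,1)$, and $1-e^{-x^2}$. If $f$ is log-sigmoidal, so is $f(x^2)$.

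### B. The factorization theorem

**Theorem 1.** *Let $f_1,\dots,f_L$ be log-sigmoidal, $L\ge2$, and put*

$$h(x)=\inf\Big\{\sum_{l=1}^Lf_l(x_l):x_l\ge0,\ x_1\cdots x_L=x\Big\}.$$

*For all matrices $A_1,\dots,A_L$ of compatible sizes and every $p\ge1$,*

$$\sum_{i=1}^p h\big(\sigma_i(A_1\cdots A_L)\big)\le\sum_{l=1}^L\sum_{i=1}^p f_l\big(\sigma_i(A_l)\big).\tag{8}$$

*Consequently, for any inner dimensions that are at least $\operatorname{rank}(X)$,*

$$\inf_{A_1\cdots A_L=X}\ \sum_{l}\sum_i f_l\big(\sigma_i(A_l)\big)=\sum_i h\big(\sigma_i(X)\big).\tag{9}$$

Nothing is assumed about $h$. The next theorem shows that no further smooth penalty can be added to the class.

**Theorem 2.** *Let $f_1$ be a penalty that is $C^1$ on $(0,\infty)$ and is not log-sigmoidal. Then there are a log-sigmoidal $f_2$ and $2\times2$ matrices $A_1,A_2$ for which (8) fails with $L=p=2$.*

### C. Application to the embedding

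**Theorem 3.** *Let $f$ be a penalty and let $g$ be given by (7).*

*(a) If $f$ is log-sigmoidal, then $G_\delta(X)=\sum_i g(\sigma_i(X)/\delta)$. For $f_E$ and $f_R$, this is (6).*

*(b) $G_\delta=2F_\delta$ if and only if $t\mapsto f(e^t)$ is convex. In particular, equality fails for every nonzero bounded $f$.*

*(c) If $f$ is concave and $\sup f=1$, then $F_\delta(2X)\le G_\delta(X)\le\operatorname{rank}(X)$.*

*Remark 1.* By (b), the embedding is exact for the log-det heuristic of [2]. By (c), $G_\delta(X)\to\operatorname{rank}(X)$ as $\delta\to0$ for every function admitted in [4]. This is half of the least value of $\operatorname{rank}(Y)+\operatorname{rank}(Z)$, which is the quantity that (3) was designed to approximate.

## III. Performance Analysis

### A. Local minimizers

**Theorem 4.** *(a) For $f=f_E$, a triple $(X,Y,Z)$ is a local minimizer of (3) if and only if it is balanced, $X$ is a local minimizer of (2), and $\sigma_1(X)<\delta$.*

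*(b) For $f=f_R$, every local minimizer of (3) satisfies $\sigma_1(X)\le\delta$.*

*Hence, for both functions, (3) has no local minimizer if*

$$\delta<\delta^*:=\min_{X\in\mathcal C}\sigma_1(X).$$

*Remark 2.* If $b\ne0$ and $X_0$ solves NNM, then $\delta^*\ge\|X_0\|_*/n\ge\sigma_1(X_0)/n>0$. ICRA uses $\delta_i=8c^i\sigma_1(X_0)$, so $\delta_i<\delta^*$ as soon as $c^i<1/(8n)$. For the values $n=30$ and $c=0.2$ used in [4], this holds on every instance for $i\ge4$.

*Remark 3.* Theorem 4 contradicts [4, Thm. 3]. The proof given there infers bounded iterates from a bounded cost, and local minimality from first-order conditions. Neither inference is valid for (3). The results of [4] about (2) are not affected.

### B. Convergence analysis

For $f_E$ and $f_R$, the weights in (4) are positive definite, so every step has a solution. The next theorem allows any choice among the solutions.

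**Theorem 5.** *Let $f\in\{f_E,f_R\}$ and $\delta<\delta^*$. There are $\epsilon_0>0$ and an integer $N$, depending only on $f$, $\delta$, and $\mathcal C$, with the following properties.*

*(a) If the cost of $W_0\in\mathcal F$ is within $\epsilon_0$ of the infimum of (3), then $\operatorname{trace}(Y_k)+\operatorname{trace}(Z_k)\to\infty$.*

*(b) From any $W_0\in\mathcal F$, the same divergence can be produced by at most $N$ arbitrarily small feasible perturbations of the iterates.*

One might hope that $X_k$ still approaches a stationary point of $F_\delta$ or $G_\delta$. To test this, consider completing

$$X(t)=\begin{pmatrix}t&a\\a&1\end{pmatrix},\qquad1<a\le2,\tag{10}$$

where $t$ is the missing entry. The rank-one completion is $t=a^2$, while NNM returns $t=1$.

**Theorem 6.** *Let $f=f_E$, $0<\delta\le1/10$, and $\tau=e^{-1/\delta}$. Start (4) on (10) from the balanced NNM solution, and write $X_k=X(t_k)$.*

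*(a) If $a-1\le\tau$, then $t_1=a^2$.*

*(b) If $a-1\ge6\tau$, then the iterates are unique, $[Y_{k+1}]_{22}\ge\exp([Y_k]_{22})$ for all $k\ge1$, and*

$$t_k\to t_\infty=a^2-\gamma_\infty^2\in(1,a^2),\qquad\text{where}\quad|\gamma_\infty-(a-1)|\le3\tau.$$

*(c) The derivative of $F_\delta(X(t))$ is negative on $(-1,a^2)$. If $a-1<\delta\ln2$, the derivative of $G_\delta(X(t))$ is negative on $[1,a^2)$.*

For $6\tau\le a-1<\delta\ln2$, both penalties therefore decrease strictly all the way from the NNM solution to the true matrix, and the iteration stops in between. The proof shows why: the growth of $Y_k$ freezes the eigenvectors of the weights.

### C. An exact embedding

The penalty can instead be applied to the whole block matrix, as Sagan and Mitchell do in [10]. Put $\Psi(W)=F_\delta(W/2)$, and let $\mathcal B(X)$ be the balanced block matrix of $X$. Consider

$$W_{k+1}\in\operatorname*{argmin}_{W\in\mathcal F}\ \langle\nabla\Psi(\mathcal B(X_k)),W\rangle,\tag{11}$$

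where $X_{k+1}$ is the off-diagonal block of $W_{k+1}$. This semidefinite program has the same variables and constraints as (4).

**Proposition 1.** *For every penalty, the minimum of $\Psi(W)$ over all $W\succeq0$ with off-diagonal block $X$ equals $F_\delta(X)$. For $f\in\{f_E,f_R\}$, the values $F_\delta(X_k)$ along (11) are nonincreasing. Moreover, there is a constant $C$ such that every accumulation point $\bar X$ satisfies*

$$F_\delta(X)\ge F_\delta(\bar X)-C\|X-\bar X\|_F^2\qquad\text{for all }X\in\mathcal C.$$

*In particular, $\bar X$ is stationary for (2).*

The first assertion is a restatement of an inequality of Tao [11].

## IV. Proofs

### A. Proof of Theorem 1

We need two lemmas. The first is a known multiplicative analogue of a Thompson–Freede inequality [12].

**Lemma 1.** *For integers $k_l\ge0$, $K=\sum_lk_l$, and $s\ge1$,*

$$\prod_{i=1}^s\sigma_{K+i}(A_1\cdots A_L)\le\prod_{l=1}^L\prod_{i=1}^s\sigma_{k_l+i}(A_l).$$

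*Proof.* Obtain $A_l'$ by deleting the $k_l$ leading terms of a singular value decomposition (SVD) of $A_l$. By telescoping, $A_1\cdots A_L-A_1'\cdots A_L'$ has rank at most $K$. Weyl's inequality gives $\sigma_{K+i}(A_1\cdots A_L)\le\sigma_i(A_1'\cdots A_L')$. Now apply Horn's inequality $\prod_{i\le s}\sigma_i(AB)\le\prod_{i\le s}\sigma_i(A)\sigma_i(B)$ [13] repeatedly. ∎

We next write each penalty as a mixture of ramps. Audenaert [14] combined such a decomposition with the Thompson–Freede inequalities to treat one concave function and a sum of matrices. There it suffices to treat each ramp separately. Here that would lose information, because the infimum defining $h$ does not commute with mixing. Lemma 2 and the ordering used after it tie the ramps together.

Let $\phi_l(t)=f_l(e^t)$, let $q_l$ be as in Definition 1, and put

$$I_l(\mu)=\{q_l>\mu\},\qquad r_l(\mu,t)=|I_l(\mu)\cap(-\infty,t]|.$$

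By Tonelli's theorem,

$$\phi_l(t)=\int_0^\infty r_l(\mu,t)\,d\mu.\tag{12}$$

The intervals $I_l(\mu)$ shrink as $\mu$ grows. When $I_l(\mu)$ is nonempty, let $\alpha_l(\mu)$ be its left endpoint. This endpoint is finite because $\phi_l$ is finite, and it is nondecreasing in $\mu$. Put $\alpha=\sum_l\alpha_l$.

**Lemma 2.** *Let $\bar\mu\in[0,\infty]$, and suppose that every $I_l(\mu)$ is nonempty for $0<\mu<\bar\mu$. Then, for every index $l_0$ and every $c\in\mathbb R$,*

$$h(e^c)\le\int_0^{\bar\mu}(c-\alpha(\mu))_+\,d\mu+\int_{\bar\mu}^\infty|I_{l_0}(\mu)|\,d\mu.$$

*Proof.* We have $h(e^c)\le\sum_l\phi_l(t_l)$ whenever $\sum_lt_l=c$. If $\bar\mu=0$, let $t_l\to-\infty$ for $l\ne l_0$ and use (12).

Assume now that $\bar\mu>0$. If $0\le\nu\le\bar\mu$ and $t_l\ge\alpha_l(\mu)$ for all $0<\mu<\nu$, then (12) gives

$$\phi_l(t_l)\le\int_0^\nu(t_l-\alpha_l(\mu))\,d\mu+\int_\nu^\infty|I_l(\mu)|\,d\mu.\tag{13}$$

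The last integral can be omitted if $I_l(\mu)\subset[t_l,\infty)$ for all $\mu>\nu$.

Suppose first that $\alpha\le c$ on $(0,\bar\mu)$. The limits $\alpha_l(\bar\mu-)$ are then finite. Take $\nu=\bar\mu$ and $t_l=\alpha_l(\bar\mu-)$ for $l\ne l_0$. Then $t_{l_0}=c-\sum_{l\ne l_0}t_l\ge\alpha_{l_0}(\bar\mu-)$. The last integral in (13) can be omitted for $l\ne l_0$, and summing over $l$ proves the claim.

Otherwise, let $\nu=\inf\{\mu\in(0,\bar\mu):\alpha(\mu)>c\}$. With the convention $\alpha_l(0-)=-\infty$, we have $\alpha(\nu-)\le c\le\alpha(\nu+)$. Choose real numbers $t_l\in[\alpha_l(\nu-),\alpha_l(\nu+)]$ with sum $c$. The last integral in (13) can now be omitted for every $l$. Summing gives $h(e^c)\le\int_0^\nu(c-\alpha(\mu))\,d\mu$, which suffices. ∎

*Proof of Theorem 1.* Since $h(0)=0$ and $f_l\ge0$, we may assume $p\le\operatorname{rank}(A_1\cdots A_L)$. For $i,j\le p$, put

$$c_i=\log\sigma_i(A_1\cdots A_L),\qquad a_{l,j}=\log\sigma_j(A_l),\qquad\nu_{l,j}=\sup_{t>a_{l,j}}q_l(t).$$

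For each $l$, the numbers $\nu_{l,j}\in[0,\infty]$ are nondecreasing in $j$. Arrange all $Lp$ of them as $\mu_1\le\dots\le\mu_{Lp}$, and let $l(i)$ be the factor from which $\mu_i$ comes.

Fix $\mu>0$. Let $k_l$ be the number of $j\le p$ with $\nu_{l,j}\le\mu$, and let $K=\sum_lk_l$. Then $\mu_i\le\mu$ exactly when $i\le K$, and $l$ occurs $k_l$ times among $l(1),\dots,l(K)$. There are two kinds of terms:

- If $j\le k_l$, then $I_l(\mu)\subset(-\infty,a_{l,j}]$, so $r_l(\mu,a_{l,j})=|I_l(\mu)|$.
- If $j>k_l$, then the interval $I_l(\mu)$ contains a point beyond $a_{l,j}$, so $r_l(\mu,a_{l,j})=(a_{l,j}-\alpha_l(\mu))_+$.

Suppose $K<p$. Then every $k_l<p$, so every $I_l(\mu)$ is nonempty. By Lemma 1, the sequence $(c_{K+i})_{i\le p-K}$ is weakly majorized by $(\sum_la_{l,k_l+i})_{i\le p-K}$. The positive part is convex, nondecreasing, and subadditive. Hence

$$\sum_{i=K+1}^p(c_i-\alpha(\mu))_+\le\sum_l\sum_{j=k_l+1}^p(a_{l,j}-\alpha_l(\mu))_+.$$

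For every value of $K$, we therefore have

$$\sum_l\sum_{j=1}^pr_l(\mu,a_{l,j})\ \ge\sum_{i\le p:\ \mu_i\le\mu}|I_{l(i)}(\mu)|\ +\sum_{i\le p:\ \mu_i>\mu}(c_i-\alpha(\mu))_+.$$

Integrating over $\mu$ and using (12) gives

$$\sum_l\sum_{j=1}^p\phi_l(a_{l,j})\ge\sum_{i=1}^p\left[\int_0^{\mu_i}(c_i-\alpha(\mu))_+\,d\mu+\int_{\mu_i}^\infty|I_{l(i)}(\mu)|\,d\mu\right].$$

If $i\le p$ and $0<\mu<\mu_i$, then $K<p$, so all the intervals are nonempty. Lemma 2 thus bounds the $i$th bracket below by $h(e^{c_i})$. This proves (8).

Inequality (8) gives "$\ge$" in (9). For the converse, factor each nonzero singular value of $X$ almost optimally and form diagonal factors padded with zeros. Then absorb the singular vectors of $X$ into $A_1$ and $A_L$. This construction is valid for arbitrary penalties. ∎

### B. Proof of Theorem 2

Let $\phi(t)=f_1(e^t)$. Since some superlevel set of $\phi'$ is not an interval, there are $s_1<s_2<s_3$ and $\mu>0$ with

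$$\phi'(s_2)<\mu<\min\{\phi'(s_1),\phi'(s_3)\}.$$

Put $u(t)=\phi(t)-\mu t$, which tends to $+\infty$ as $t\to-\infty$. Let $c_1=s_3$, and let $c_2$ maximize $u$ on $[s_1,s_2]$. Let $a_2$ minimize $u$ on $(-\infty,c_2]$, and let $a_1$ minimize $u$ on $[c_2,c_1]$. The signs of $u'$ at $s_1,s_2,s_3$ imply

$$a_2<c_2<a_1<c_1,\qquad u(c_2)>\max\{u(a_1),u(a_2)\},\qquad u(c_1)>u(a_1).$$

Set $\lambda=u(c_2)-u(a_2)>0$. For $\epsilon>0$, define

$$f_2(e^t)=\mu t_++\lambda\min\{t_+/\epsilon,1\}.$$

This penalty is log-sigmoidal. Separating the cases $t\le\epsilon$ and $t\ge\epsilon$ in the infimum of $\phi(c-t)+f_2(e^t)$ gives

$$h(e^c)-\mu c\ge\min\Big\{\phi(c-\epsilon)-\mu c,\ \lambda+\min_{s\le c}u(s)\Big\}.$$

As $\epsilon\to0$, the right side tends to $u(c_2)$ at $c=c_2$. At $c=c_1$, it tends to $\min\{u(c_1),\lambda+u(a_1),u(c_2)\}$, which exceeds $u(a_1)$. For small $\epsilon$, it follows that

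$$h(e^{c_1})+h(e^{c_2})>\mu(c_1+c_2)+u(a_1)+u(c_2).\tag{14}$$

Put $\beta=c_1+c_2-a_1-a_2>0$. Take $A_1=\operatorname{diag}(e^{a_1},e^{a_2})$ and $A_2=O\operatorname{diag}(e^\beta,1)$, where $O$ is a rotation. The determinant of $A_1A_2$ is $e^{c_1+c_2}$. As the angle runs from $0$ to $\pi/2$, $\log\sigma_1(A_1A_2)$ moves continuously from $a_1+\beta>c_1$ to $\max\{a_1,a_2+\beta\}<c_1$. At some angle, the singular values are therefore $e^{c_1}$ and $e^{c_2}$. The cost of the two factors is at most $\phi(a_1)+\phi(a_2)+\mu\beta+\lambda$, which equals the right side of (14). ∎

### C. Proofs of Theorem 3 and Proposition 1

We start with some scalar facts. Put $w(x)=xf'(x)$ and $\kappa(x)=xw'(x)$.

**Lemma 3.** *Let $f\in\{f_E,f_R\}$. Then $\kappa>0$ on $(0,1)$ and $\kappa<0$ on $(1,\infty)$. For every $y>1$, there is exactly one other $z>0$ with $w(z)=w(y)$, and $z<1$. For $f_E$, we have $\kappa(y)+\kappa(z)<0$. For $f_R$, we have $z=1/y$ and $\kappa(y)+\kappa(z)=0$.*

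*Proof.* In both cases $w$ vanishes at $0$ and at $\infty$. For $f_E$, we have $w(x)=xe^{-x}$ and $\kappa(x)=(1-x)w(x)$. The equation $w(y)=w(z)$ says that the logarithmic mean of $y$ and $z$ is $1$, which implies $y+z>2$. For $f_R$, we have $w(x)=x/(1+x)^2=w(1/x)$ and $\kappa(x)=w(x)(1-x)/(1+x)$. ∎

We also recall the inequality of [11]. Let $H=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, whose nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(X)$. If $W\succeq0$ has off-diagonal block $X$, then $W-2H$ is orthogonally similar to $W$. Hence $W\succeq2H$, and

$$\lambda_i(W)\ge2\sigma_i(X).\tag{15}$$

*Proof of Theorem 3.* By scaling, we may take $\delta=1$. The feasible triples in (5) are exactly those of the form

$$X=AB^T,\qquad Y=AA^T,\qquad Z=BB^T.\tag{16}$$

The diagonal construction therefore gives $G(X)\le\sum_ig(\sigma_i(X))$ for every penalty.

(a) Apply Theorem 1 with $f_1(x)=f_2(x)=f(x^2)$, for which $h=g$. It remains to compute $g(x)$ for $x>0$.

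For $f_E$, the function $s\mapsto f(xe^s)+f(xe^{-s})$ tends to $1$ as $|s|\to\infty$. By Lemma 3, its second derivative is negative at every nonzero critical point. An infimum below $1$ must thus be attained at $s=0$.

For $f_R$ and $yz=x^2$, we have

$$f(y)+f(z)=1+\frac{x^2-1}{1+x^2+y+z},$$

where $y+z$ ranges over $[2x,\infty)$. In both cases $g=\min\{2f,1\}$.

(b) If $f(e^t)$ is convex, then $f$ is log-sigmoidal and $g=2f$, so (a) applies. Conversely, applying $G=2F$ to matrices of rank one gives $2f\le g$. This is midpoint convexity of the continuous function $f(e^t)$. Finally, a bounded convex function on $\mathbb R$ is constant.

(c) The upper bound follows from $g\le1$ and $g(0)=0$. Rotfel'd's inequality [15] states that $F(S+T)\le F(S)+F(T)$ for a concave penalty and $S,T\succeq0$. The matrices $W$ and $A^TA+B^TB$ have the same nonzero eigenvalues. Together with (15), this gives $F(2X)\le F(W)\le F(Y)+F(Z)$. ∎

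*Proof of Proposition 1.* The matrix $\mathcal B(X)$ is twice the projection of $H$ onto the positive semidefinite cone. Hence $\mathcal B$ is Lipschitz and $\Psi(\mathcal B(X))=F_\delta(X)$. With (15), this proves the first assertion.

The function $\Psi$ is concave on the cone. For every $W\in\mathcal F$, it follows that

$$F_\delta(X_{k+1})\le\Psi(W_{k+1})\le F_\delta(X_k)+\langle\nabla\Psi(\mathcal B(X_k)),W-\mathcal B(X_k)\rangle.$$

Taking $W=\mathcal B(X_k)$ shows that the values are nonincreasing, so they converge. Along a subsequence tending to $\bar X$, we obtain $\langle\nabla\Psi(\mathcal B(\bar X)),W-\mathcal B(\bar X)\rangle\ge0$. Since $f''$ is bounded on $[0,\infty)$, the gradient $\nabla\Psi$ is Lipschitz on the cone. Taking $W=\mathcal B(X)$ now gives the stated inequality. ∎

### D. Proof of Theorem 4

Take $\delta=1$, and write a local minimizer in the form (16).

*Reduction to full column rank.* Let $\Pi$ be the orthogonal projector onto the row space of $B$. Replacing $A$ by $A\Pi$ preserves $X$ and replaces $Y$ by $A\Pi A^T\preceq Y$. The segment between the two triples is feasible, and $f$ is strictly increasing. Local minimality therefore forces $A\Pi=A$. By symmetry, $A$ and $B$ have the same row space. If this space is zero, then so is the triple, which is balanced with $\sigma_1(X)<1$. Otherwise, we restrict to it and assume that $S=A^TA$ and $T=B^TB$ are positive definite.

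*First-order condition.* For a unit vector $u$ and $\epsilon>-1$, multiply $A$ on the right by $(I+\epsilon uu^T)^{1/2}$, and multiply $B$ by its inverse. This preserves $X$ and gives

$$Y_\epsilon=Y+\epsilon(Au)(Au)^T,\qquad Z_\epsilon=Z-\frac{\epsilon}{1+\epsilon}(Bu)(Bu)^T.\tag{17}$$

The derivative of the cost at $\epsilon=0$ is $u^T(w(S)-w(T))u$. Hence $w(S)=w(T)$.

*Second-order condition.* Suppose that $Su=yu$ with $y>1$ and $\|u\|=1$. Let $\mu=w(y)$, and let $z$ be as in Lemma 3. Since $w(T)u=\mu u$, we can write $u=u_y+u_z$ with $Tu_y=yu_y$ and $Tu_z=zu_z$. Put $\theta=\|u_y\|^2$.

The vector $Au$ lies in the $y$-eigenspace of $Y$ and has squared norm $y$. The vectors $Bu_y$ and $Bu_z$ lie in the $y$- and $z$-eigenspaces of $Z$ and have squared norms $y\theta$ and $z(1-\theta)$.

Suppose that $v$ has components $v_j$ in the eigenspaces of $M\succeq0$, with eigenvalues $m_j$. The Daleckii–Krein formula [13, Sec. V.3], applied to $f'$, gives

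$$\operatorname{trace}f(M+svv^T)=F(M)+s\sum_jf'(m_j)\|v_j\|^2+\frac{s^2}2\sum_{i,j}f'[m_i,m_j]\,\|v_i\|^2\|v_j\|^2+O(s^3),$$

where $f'[\cdot,\cdot]$ is the divided difference of $f'$. Here $x^2f''(x)=\kappa(x)-w(x)$ and $yz\,f'[y,z]=-\mu$. Therefore

$$F(Y_\epsilon)-F(Y)=\mu\epsilon+\tfrac12(\kappa(y)-\mu)\epsilon^2+O(\epsilon^3),$$

$$F(Z_\epsilon)-F(Z)=\mu(-\epsilon+\epsilon^2)+\tfrac12\big(\theta^2\kappa(y)+(1-\theta)^2\kappa(z)-\mu\big)\epsilon^2+O(\epsilon^3).$$

Adding these, we see that local minimality requires

$$(1+\theta^2)\kappa(y)+(1-\theta)^2\kappa(z)\ge0.\tag{18}$$

The left side is at most $\kappa(y)+\kappa(z)$, and is strictly smaller if $\theta>0$. The same argument applies with $S$ and $T$ interchanged.

*Proof of (b).* For $f_R$, (18) forces $\theta=0$. Every eigenvector of one of $S,T$ with eigenvalue $y>1$ is thus an eigenvector of the other with eigenvalue $1/y$. The span of all such vectors is invariant under $S$ and $T$, and $ST=I$ on it. On its orthogonal complement, $S,T\preceq I$. The eigenvalues of $ST$ are the nonzero $\sigma_i(X)^2$, so $\sigma_1(X)\le1$.

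*Proof of (a).* For $f_E$, (18) is impossible, so $S,T\preceq I$. As $w$ is injective on $(0,1]$, we get $S=T$. Then $XX^T=ATA^T=Y^2$, and likewise $X^TX=Z^2$. The triple is therefore balanced, with $\sigma_1(X)\le1$.

If $\sigma_1(X)=1$, use (17) with $Su=u$ and $1+\epsilon=e^s$. The cost changes by

$$f(e^s)+f(e^{-s})-2f(1)=-\frac{s^4}{12e}+O(s^6),$$

which contradicts local minimality. Hence $\sigma_1(X)<1$. The balanced triple depends continuously on $X$ and costs $2F(X)$, so $X$ is a local minimizer of (2).

Conversely, let $X$ be a local minimizer of (2) with $\sigma_1(X)<1$. Define $\tilde f=f$ on $[0,1]$ and $\tilde f(x)=f(1)+e^{-1}\log x$ for $x\ge1$. Then $\tilde f(e^t)$ is convex. In a feasible triple $(X',Y',Z')$ near the balanced triple of $X$, all singular values are below $1$, where $f$ and $\tilde f$ agree. Theorem 3(b) for $\tilde f$ gives

$$F(Y')+F(Z')\ge2F(X')\ge2F(X).\qquad∎$$

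### E. Proof of Theorem 5

Let $\Phi$ be the cost in (3). Call $\bar W\in\mathcal F$ *stationary* if $\langle\nabla\Phi(\bar W),W-\bar W\rangle\ge0$ for all $W\in\mathcal F$. By concavity,

$$\Phi(W_{k+1})\le\Phi(W_k)+\langle\nabla\Phi(W_k),W-W_k\rangle\qquad(W\in\mathcal F).$$

As in the proof of Proposition 1, the costs are nonincreasing and every accumulation point is stationary.

By the spectral theorem, $\Phi$, its gradient, and the stationary set are definable in the real exponential field. This structure is o-minimal [16], so the stationary set is a finite union of connected $C^1$ manifolds [17]. Along a $C^1$ curve of stationary points, the stationarity inequality holds in both directions of the curve, and the derivative of $\Phi$ vanishes. Thus $\Phi$ has finitely many stationary values. Let $N$ be their number.

By Theorem 4, none of these values is the infimum of $\Phi$. Choose $\epsilon_0>0$ so that they all exceed $\inf\Phi+\epsilon_0$. A run as in (a) then has no accumulation point. Since $W_k\succeq0$, this means that $\operatorname{trace}(W_k)\to\infty$.

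For (b), suppose that a run has an accumulation point $\bar W$. By Theorem 4, there are feasible points arbitrarily near $\bar W$ whose cost is below $\Phi(\bar W)$. Replace an iterate near $\bar W$ by such a point and continue. Each replacement permanently excludes another stationary value. After at most $N$ replacements, there is no accumulation point. ∎

### F. Proof of Theorem 6

*One step in closed form.* Suppose that $Y_k=Z_k$. Up to a positive factor, the common weight in (4) can be written as

$$P=\begin{pmatrix}1&-\xi\\-\xi&\xi^2+\eta^2\end{pmatrix},\qquad\eta>0.$$

Put $\gamma=a-\xi$, $\rho=\gamma/\eta$, $d=a^2-t$, and $M=P^{1/2}X(t)P^{1/2}$.

For fixed $t$, the least cost is $2\|M\|_*$, and it is attained only at $Y=Z=P^{-1/2}(M^2)^{1/2}P^{-1/2}$. Indeed, if $M=AB^T$ and $O$ is an orthogonal polar factor of $M$, then

$$\|A\|_F^2+\|B\|_F^2-2\|M\|_*=\|A-OB\|_F^2.$$

Since $\operatorname{trace}M=\gamma^2+\eta^2-d$ and $\det M=-\eta^2d$, we have

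$$\|M\|_*^2=(\gamma^2+\eta^2-d)^2+4\eta^2d_+.$$

The unique minimizer is

$$d=(\gamma^2-\eta^2)_+.\tag{19}$$

If $\rho>1$, then $\|M\|_*=2\eta\gamma$. The identity $(M^2)^{1/2}=(M^2+|\det M|I)/\|M\|_*$ for $2\times2$ symmetric matrices gives the next blocks,

$$Y^+=Z^+=\frac{XPX+d\eta^2P^{-1}}{2\eta\gamma}=\begin{pmatrix}\rho\xi^2+\eta(a+\xi)&\rho\xi+\eta\\\rho\xi+\eta&\rho\end{pmatrix}.\tag{20}$$

*Initialization.* NNM is the case $(\xi,\eta)=(0,1)$. It gives $t_0=1$ and $Y_0=Z_0=\left(\begin{smallmatrix}a&1\\1&a\end{smallmatrix}\right)$. Let the subscript $k$ refer to the weight $e^{-Y_k/\delta}$. Then $\xi_0=\tanh(1/\delta)$ and $\eta_0=\operatorname{sech}(1/\delta)$. As $\tau\le e^{-10}$,

$$0\le1-\xi_0\le2\tau^2,\qquad1.9\tau\le\eta_0\le2\tau.$$

In case (a), $0<\gamma_0\le\tau+2\tau^2<\eta_0$, so (19) gives $t_1=a^2$.

*The next weight.* Assume that

$$|\xi-1|\le3\tau,\qquad\eta\le2\tau,\qquad\gamma\ge3\tau,\qquad\rho\ge3.\tag{21}$$

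In case (b), these conditions hold at $k=0$. The matrix (20) has positive entries, so it has a leading eigenvector $(\zeta,1)^T$ with $\zeta>0$. The eigenvector equation gives $\zeta-1/\zeta=(Y^+_{11}-Y^+_{22})/Y^+_{12}$. Hence

$$\Big(\zeta-\frac1\zeta\Big)-\Big(\xi-\frac1\xi\Big)=\frac{\eta(1+a\xi)}{\xi(\rho\xi+\eta)}.$$

The function $x-1/x$ has slope at least $1$ for $x>0$, so $0\le\zeta-\xi\le3.1\eta/\rho\le1.04\eta$.

The eigenvalue gap $\Gamma$ of $Y^+$ is at least $2Y^+_{12}\ge1.98\rho$. Thus $\omega=e^{-\Gamma/(2\delta)}$ satisfies $\omega\le\tau^{0.99\rho}$. The next weight is proportional to

$$(1,-\zeta)^T(1,-\zeta)+\omega^2(\zeta,1)^T(\zeta,1),$$

and its parameters are

$$\eta^+=\frac{\omega(1+\zeta^2)}{1+\omega^2\zeta^2}\le3\tau^{0.99\rho},\qquad\xi^+=\zeta-\zeta\omega\eta^+.\tag{22}$$

Since $\eta=\gamma/\rho\ge3\tau/\rho$ and $\rho\ge3$, we obtain

$$\frac{\eta^+}{\eta}\le\rho\,\tau^{0.99\rho-1}\le3\tau^{1.97}<10^{-3},\qquad|\xi^+-\xi|\le1.04\eta.\tag{23}$$

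*Induction.* Let $k\ge1$, and suppose that (21) holds at all earlier steps. By (23), $\eta_k\le2\tau\cdot10^{-3k}$ and

$$|\xi_k-1|\le2\tau^2+\frac{2.08\tau}{1-10^{-3}}<3\tau.$$

As $a-1\ge6\tau$, we get $\gamma_k\ge3\tau$ and $\rho_k\ge3$. So (21) holds for all $k$.

It follows that $\eta_k\to0$ and that $\xi_k$ converges to some $\xi_\infty$ with $|\xi_\infty-1|\le3\tau$. By (19), $t_k\to a^2-\gamma_\infty^2$, where $\gamma_\infty=a-\xi_\infty$. Moreover,

$$0<\gamma_\infty^2\le\tfrac94(a-1)^2<a^2-1,$$

so $1<t_\infty<a^2$. By (22), $\rho_{k+1}\ge\tau^{1-0.99\rho_k}\ge e^{\rho_k}$. Since $[Y_{k+1}]_{22}=\rho_k$, this proves (b).

*The derivatives.* For $-1<t<a^2$, the singular values of $X(t)$ satisfy $\sigma_1-\sigma_2=t+1$ and $\sigma_1\sigma_2=a^2-t$. Hence

$$\sigma_1'=\frac{\sigma_2+t}{\sigma_1+\sigma_2},\qquad\sigma_2'=-\frac{\sigma_2+1}{\sigma_1+\sigma_2}.$$

The derivative of $F_\delta(X(t))$ has the sign of $(\sigma_2+t)e^{-(t+1)/\delta}-(\sigma_2+1)$, which is negative.

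On $[1,a^2)$, we have $\sigma_1\ge2$ and $\sigma_2\le a-1$. If $a-1<\delta\ln2$, then (6) gives $G_\delta(X(t))=1+2f(\sigma_2/\delta)$, whose derivative is also negative. ∎

## V. Examples

The following examples are derived analytically.

*Example 1 (bounded factorization formulas).* Take $f_l(x)=\min(x,1)$ for all $l$. By the arithmetic–geometric mean inequality, $h(x)=\min\{Lx^{1/L},1\}$. Capped nuclear norms on $L$ factors therefore induce a capped Schatten-$1/L$ penalty on their product.

Next take $f_1(x)=x^2$ and $f_2(x)=x^2/(1+x^2)$. Then

$$h(x)=\inf_{y>0}\Big\{y+\frac{x^2}{y+x^2}\Big\}=1-(1-x)_+^2,$$

which is the minimax concave penalty. Theorem 1 gives it the smooth representation

$$\inf_{AB=X}\Big\{\|A\|_F^2+\operatorname{trace}\big(BB^T(I+BB^T)^{-1}\big)\Big\}=\sum_i\big[1-(1-\sigma_i(X))_+^2\big].$$

*Example 2 (concavity is not enough).* For large $R$, let

$$f(x)=\tfrac13f_E(x)+\tfrac23f_E(x/R^8),\qquad X=\operatorname{diag}(R^5,R).$$

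This $f$ satisfies all the requirements of [4, Property 1]. By the rotation argument in Section IV-B, $X$ is a product of two matrices that both have singular values $R^{7/2}$ and $R^{-1/2}$. Hence, as $R\to\infty$,

$$G(X)\le2f(R^7)+2f(R^{-1})\to\tfrac23.$$

On the other hand, $g(R)\ge f(R)\to1/3$. If $yz=R^{10}$, then either $\max(y,z)\ge R^9$ or $\min(y,z)\ge R$. Thus $g(R^5)\ge\min\{f(R^9),2f(R)\}\to2/3$. For large $R$, we conclude that $G(X)<g(\sigma_1(X))+g(\sigma_2(X))$.

*Example 3 (stalling and its repair).* Take $f=f_E$ and $\delta=0.1$ in (10). Theorem 6 gives the following values of the missing entry.

| $a$ | NNM | Limit of (4) | Rank-one completion |
|---|---|---|---|
| $2$ | $1$ | $3\pm3\cdot10^{-4}$ | $4$ |
| $1.05$ | $1$ | $1.1\pm2\cdot10^{-5}$ | $1.1025$ |

For $a=1.05$, iteration (11) converges to the rank-one completion from the same starting point. Indeed, $F_\delta(X(1))<3/2$, while $F_\delta(X(t))>3/2$ for $t\le-1$ and for all large $t$. The iterates thus stay in a compact subset of $(-1,\infty)$. There the derivative is negative for $t<a^2$ by Theorem 6(c). It is positive for $t>a^2$, because $X(t)$ is then positive definite and increases with $t$. By Proposition 1, the only possible accumulation point is $t=a^2$.

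## VI. Conclusion

The least cost of factoring a matrix reduces to a scalar problem whenever the penalties on the factors are log-sigmoidal, and this class is maximal among smooth penalties. For the two functions proposed with ICRA, the semidefinite embedding caps the intended penalty at half its height. For small $\delta$, the embedded program has no local minimizer, and its iteration can stop at a point that is stationary for neither the intended nor the capped penalty. Penalizing the whole block matrix recovers the intended penalty and makes every accumulation point stationary.

Our results on the iteration concern a fixed $\delta$, as does the convergence theorem of [4]. They do not dispute the simulations reported there, in which $\delta$ decreases gradually from a large value. It remains open how slowly $\delta$ must decrease to prevent stalling.
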